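# Nonlinear Trust-Region Radii and Simple Decrease: When the Gradients Converge, and How Slowly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trust-region methods with the radius $\delta_k^\alpha\|g_k\|^\beta$ of Toint's nonlinear stepsize control are studied when every step that lowers the objective is accepted. The objective is bounded below and has a Lipschitz gradient, the model Hessians are bounded, and the steps give Cauchy decrease. Convergence of the whole gradient sequence to zero is then guaranteed if and only if $\beta>0$ and $\delta_k$ is capped. If very successful iterations also enlarge $\delta_k$ up to its cap, the worst-case number of iterates with gradient norm above $\epsilon$ is $O(\epsilon^{-2})$ for $\beta=1$, but $\exp(\Theta(\epsilon^{-\theta}))$ for $0<\beta<1$, with an explicit $\theta$. This order is attained on a fixed quartic polynomial with suitably chosen model Hessians. For exact steps and exact Lipschitz Hessians, the transition moves to $\beta=1/2$.

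**Keywords:** nonlinear optimization, trust regions, simple decrease, global convergence, lower bounds.

## 1 Introduction

A trust-region method must decide what to do with a trial point that improves the objective by much less than predicted. Keeping it is natural, since it is the best point found so far. For this "simple decrease" rule, Powell (1975) showed that a subsequence of the gradients tends to zero. Convergence of the whole sequence was obtained by Thomas (1975), who required a fixed fraction of the predicted decrease. Yuan (1998) showed that the difference is real: with simple decrease, the iterates may have limit points that are not critical.

Toint (2013) later unified several trust-region and regularization methods by writing the bound on the step as $\delta_k^\alpha\chi_k^\beta$, where $\delta_k$ is an adaptive parameter and $\chi_k$ measures criticality. When $\chi_k$ is the gradient norm, $\beta=0$ gives the classical method and $\alpha=\beta=1$ that of Fan and Yuan (2001). Toint suggested the intermediate choice $\alpha=\beta=\frac12$ as a new hybrid. His strongest result, that the criticality measure tends to zero, uses a positive acceptance threshold. Grapiglia, Yuan and Yuan (2015, 2016) bounded the time that such methods need to meet a first approximate critical point. The quantitative form of Toint's result is instead a bound on the *total* number $N(\epsilon)$ of iterates whose gradient norm exceeds $\epsilon$. Curtis, Lubberts and Robinson (2018) proved that $N(\epsilon)=O(\epsilon^{-2})$ for $\beta=1$, again with a positive threshold.

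There is evidence that tying the radius to the gradient can replace the threshold. Conn, Scheinberg and Vicente (2009) allow simple decrease in derivative-free methods, where a criticality step drives the radius to zero. Closest to our subject, Rieussec and Bastin (2026*a*) allow it for $\alpha=\beta=1$ and $\delta_k\le\delta_{\max}$, provided that $\gamma_2(1+L\delta_{\max})<1$ (see also Remark 1 in Rieussec and Bastin, 2026*b*). Here $\gamma_2$ is the factor by which $\delta_k$ is contracted and $L$ is the Lipschitz constant of the gradient. Their condition makes the radius shrink whenever $\delta_k$ does. No choice of $\gamma_2$ has this effect when $0<\beta<1$, because one step can then multiply a small gradient by an arbitrarily large factor.

This paper determines how far Toint's result extends to simple decrease for trust-region methods with Lipschitz gradients and bounded model Hessians. It extends exactly when $\beta>0$ and $\delta_k$ is capped, and no condition involving $L$ is needed. The convergence can however be extremely slow. For $0<\beta<1$, and with the usual enlargement of $\delta_k$ on very successful iterations, the worst case is

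$$\log N(\epsilon)=\Theta(\epsilon^{-\theta}),\qquad \theta=\frac{(1-\beta)\log(1/\beta)}{\alpha\log(1/\gamma_2)},$$

whereas any positive threshold gives $N(\epsilon)=O(\epsilon^{-2})$. For exact steps and exact Lipschitz Hessians, the same law holds for $0<\beta<\frac12$ with $\alpha$ and $\beta$ doubled, and $N(\epsilon)=O(\epsilon^{-2})$ for $\beta\ge\frac12$. To our knowledge, neither these convergence results for $0<\beta<1$ nor the lower bounds were previously known.

We describe the algorithm and state the main theorem in Section 2. The upper bounds are derived in Section 3 and the examples are constructed in Section 4. Section 5 comments on the scope of the results.

## 2 Nonlinear stepsize control with simple decrease

We wish to minimize $f:\mathbb R^n\to\mathbb R$. The norm is Euclidean, and we write $g_k=\nabla f(x_k)$ and $\chi_k=\|g_k\|$. Iteration $k$ uses the model and the radius

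$$q_k(s)=f(x_k)+\langle g_k,s\rangle+\tfrac12\langle s,H_ks\rangle,\qquad \Delta_k=\delta_k^\alpha\chi_k^\beta, \tag{2.1}$$

where $H_k$ is symmetric, $\alpha\in(0,1]$ and $\beta\in[0,1]$. The decrease predicted for a step $s_k$ is $D_k=q_k(0)-q_k(s_k)$. Three assumptions are in force throughout.

**A.1** The function $f$ is bounded below by $f_{\rm low}$, and its gradient is Lipschitz continuous with constant $L>0$.

**A.2** There is a constant $\kappa_{\rm H}$ such that $1+\|H_k\|\le\kappa_{\rm H}$ for all $k$.

**A.3** There is a constant $\kappa_{\rm C}\in(0,1)$ such that, for all $k$,

$$\|s_k\|\le\Delta_k\quad\text{and}\quad D_k\ge\kappa_{\rm C}\,\chi_k\min\left[\frac{\chi_k}{1+\|H_k\|},\Delta_k\right].$$

A global minimizer of the model in the trust region satisfies A.3 with $\kappa_{\rm C}=\frac12$ (Conn, Gould and Toint, 2000, Section 6.3). We sometimes add a fourth assumption.

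**A.4** The Hessian of $f$ exists and is Lipschitz continuous with constant $L_{\rm H}$, $H_k=\nabla^2f(x_k)$, and $s_k$ is a global minimizer of $q_k$ subject to $\|s\|\le\Delta_k$.

In order to treat both situations together, we set $p=1$ when only A.1–A.3 are assumed, and $p=2$ when A.4 is assumed as well.

> **Algorithm 2.1: Nonlinear Stepsize Control with Simple Decrease**
>
> **Step 0: Initialization.** Choose $x_0$, a cap $\delta_{\max}\in(0,+\infty]$, a finite $\delta_0\in(0,\delta_{\max}]$, and constants $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1<\gamma_3$. Repeat Steps 1–3 for $k=0,1,\dots$
>
> **Step 1: Step computation.** Stop if $g_k=0$. Otherwise select $H_k$ and $s_k$ in accordance with A.2 and A.3.
>
> **Step 2: Step acceptance.** Let $\rho_k=[f(x_k)-f(x_k+s_k)]/D_k$. If $\rho_k>0$, move to $x_{k+1}=x_k+s_k$. If not, keep $x_{k+1}=x_k$.
>
> **Step 3: Parameter update.** Select a finite
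> $$\delta_{k+1}\in\begin{cases}[\gamma_1\delta_k,\gamma_2\delta_k]&\text{if }\rho_k<\eta_1,\\ [\gamma_2\delta_k,\delta_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\min(\gamma_3\delta_k,\delta_{\max}),\delta_{\max}]&\text{if }\rho_k\ge\eta_2.\end{cases}$$

Toint (2013) accepts the step only if $\rho_k\ge\eta_1$, and allows any $\delta_{k+1}\ge\delta_k$ in the last case of Step 3. We call iteration $k$ *successful* if $\rho_k\ge\eta_1$, *very successful* if $\rho_k\ge\eta_2$, and *marginal* if $0<\rho_k<\eta_1$. The set of successful iterations is denoted by $\mathcal S$. Our examples use the *basic update*

$$\delta_{k+1}=\begin{cases}\gamma_2\delta_k&\text{if }\rho_k<\eta_1,\\ \delta_k&\text{if }\eta_1\le\rho_k<\eta_2,\\ \min(\gamma_3\delta_k,\delta_{\max})&\text{if }\rho_k\ge\eta_2.\end{cases} \tag{2.2}$$

Let $N(\epsilon)$ be the number of distinct iterates at which the gradient norm exceeds $\epsilon$, and let $G(m)$ be the average gradient norm over the first $m$ distinct iterates. When $0<p\beta<1$, define

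$$\theta=\frac{(1-p\beta)\log(1/(p\beta))}{p\alpha\log(1/\gamma_2)}. \tag{2.3}$$

We suppose that the algorithm does not stop. If it does, the upper bounds apply, with the same proofs, to the iterates computed.

**Theorem 2.1** *Let $p\in\{1,2\}$, and fix any values of the parameters of Algorithm 2.1.*

1. *If $\delta_{\max}<\infty$ and $p\beta\ge1$, then $N(\epsilon)\le C\epsilon^{-2}$.*

2. *If $\delta_{\max}<\infty$ and $0<p\beta<1$, then, for $\epsilon\in(0,1]$ and $m\ge3$,*
$$N(\epsilon)\le\exp(C\epsilon^{-\theta})\quad\text{and}\quad G(m)\le\frac{C}{(\log m)^{1/\theta}\log\log m}. \tag{2.4}$$
*Moreover, there are a function of one variable and an execution of the algorithm on it, satisfying the assumptions and using (2.2), such that*
$$N(\epsilon)\ge\exp(c\,\epsilon^{-\theta})\quad\text{and}\quad G(m)\ge\frac{c}{(\log m)^{1/\theta}\log\log m} \tag{2.5}$$
*for some $c>0$, all small $\epsilon$ and all large $m$.*

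3. *If $\beta>0$ and $\delta_{\max}<\infty$, then $\chi_k\to0$. If $\beta=0$ or $\delta_{\max}=\infty$, there is an execution satisfying A.1–A.4 and using (2.2) for which $\limsup_k\chi_k>0$.*

*The constant $C$ depends only on the parameters of the algorithm, the constants in the assumptions and $f(x_0)-f_{\rm low}$.*

Below, $c$ and $C$ denote positive constants whose values may change between occurrences.

## 3 Convergence of the gradients

Since $f(x_k)\le f(x_0)$ and $f(x_k-g_k/L)\le f(x_k)-\chi_k^2/(2L)$, we have

$$\chi_k\le\kappa_\chi\stackrel{\rm def}{=}\sqrt{2L(f(x_0)-f_{\rm low})}. \tag{3.1}$$

Our first lemma compares the radius with the current gradient. Its first assertion is standard.

**Lemma 3.1** *Let $\kappa_v=\kappa_{\rm C}(1-\eta_2)/(L+\kappa_{\rm H})$. Iteration $k$ is very successful if $\Delta_k\le\kappa_v\chi_k$. Furthermore, there is a constant $\kappa_r\in(0,\kappa_v]$ such that $\Delta_k\ge\kappa_r\chi_k$ for all $k$.*

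**Proof.** Let $r_k=\Delta_k/\chi_k=\delta_k^\alpha\chi_k^{\beta-1}$. If $r_k\le\kappa_v$, then $r_k\le1/\kappa_{\rm H}$ and A.3 gives $D_k\ge\kappa_{\rm C}\chi_k\Delta_k$. Hence

$$1-\rho_k=\frac{f(x_k+s_k)-q_k(s_k)}{D_k}\le\frac{(L+\kappa_{\rm H})r_k}{2\kappa_{\rm C}}\le1-\eta_2 .$$

At every iteration, A.1 and A.3 give $\chi_{k+1}\le(1+Lr_k)\chi_k$. As $-1\le\beta-1\le0$, it follows that

$$r_{k+1}\ge\left(\frac{\delta_{k+1}}{\delta_k}\right)^\alpha\frac{r_k}{1+Lr_k}. \tag{3.2}$$

Put $r_*=\min[\kappa_v,(\gamma_3^\alpha-1)/L]$. If $r_k>r_*$, then (3.2) gives $r_{k+1}\ge\gamma_1^\alpha r_*/(1+Lr_*)$. If $r_k\le r_*$, the iteration is very successful. In that case either $\delta_{k+1}\ge\gamma_3\delta_k$, and (3.2) gives $r_{k+1}\ge r_k$, or $\delta_{k+1}=\delta_{\max}\ge\delta_0$, and (3.1) gives $r_{k+1}\ge\delta_0^\alpha\kappa_\chi^{\beta-1}$. This last bound also holds for $r_0$. The conclusion follows by induction with

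$$\kappa_r=\min\left[\delta_0^\alpha\kappa_\chi^{\beta-1},\frac{\gamma_1^\alpha r_*}{1+Lr_*}\right].\qquad\square$$

Lemma 3.1 and A.3 yield $D_k\ge\kappa_{\rm C}\kappa_r\chi_k^2$, and therefore

$$\kappa_{\rm C}\kappa_r\sum_{k\in\mathcal S}\chi_k^2\le\sum_{k\in\mathcal S}D_k\le\frac{f(x_0)-f_{\rm low}}{\eta_1}. \tag{3.3}$$

If acceptance required $\rho_k\ge\eta_0$ for some $\eta_0\in(0,\eta_1]$, the same argument would cover all accepted steps and give $N(\epsilon)=O(\epsilon^{-2})$ for every $\beta$. Under simple decrease, the objective gives no control over marginal iterations. We bound instead the gradients that they produce.

**Lemma 3.2** *At every iteration, $\chi_{k+1}\le\kappa_1\Delta_k$ with $\kappa_1=L+1/\kappa_r$. If A.4 holds, every marginal iteration satisfies $\chi_{k+1}\le\kappa_2\Delta_k^2$ with $\kappa_2=L_{\rm H}/(1-\eta_1)$, and every successful iteration satisfies*

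$$\chi_{k+1}^2\le2\chi_k^2+8LD_k+\tfrac12L_{\rm H}^2\Delta_k^4. \tag{3.4}$$

**Proof.** The first bound follows from $\chi_{k+1}\le\chi_k+L\Delta_k$ and Lemma 3.1.

Under A.4, there is a $\lambda_k\ge0$ such that $H_k+\lambda_kI$ is positive semidefinite and $(H_k+\lambda_kI)s_k=-g_k$ (Conn et al., 2000, Section 7.2). As in Curtis et al. (2018, Section 2.5), this and Taylor's theorem give, for an accepted step,

$$D_k\ge\tfrac12\lambda_k\|s_k\|^2\quad\text{and}\quad\chi_{k+1}\le\lambda_k\|s_k\|+\tfrac12L_{\rm H}\|s_k\|^2. \tag{3.5}$$

On a marginal iteration,

$$(1-\eta_1)D_k\le f(x_k+s_k)-q_k(s_k)\le\tfrac16L_{\rm H}\|s_k\|^3.$$

Thus $\lambda_k\le\frac13\kappa_2\|s_k\|$, and the second bound follows from (3.5).

Finally, $\lambda_k\|s_k\|=\|g_k+H_ks_k\|\le\chi_k+L\|s_k\|$. Multiplying by $\lambda_k\|s_k\|$ and using (3.5), we find

$$\lambda_k^2\|s_k\|^2\le\tfrac12\chi_k^2+\tfrac12\lambda_k^2\|s_k\|^2+2LD_k.$$

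Hence $\lambda_k^2\|s_k\|^2\le\chi_k^2+4LD_k$, and (3.4) results from squaring the second part of (3.5). $\square$

For the rest of this section, $\delta_{\max}<\infty$ and $\beta>0$. We write

$$b=p\beta\quad\text{and}\quad Q=\gamma_2^{p\alpha}.$$

A *chain* is a finite or infinite sequence of consecutive distinct iterates, each reached from the previous one by a marginal iteration. The distinct iterates split into maximal chains. Each maximal chain starts at $x_0$ or at a point $x_{k+1}$ with $k\in\mathcal S$.

Let $y_0,y_1,\dots$ be the gradient norms along a chain. When the step from its member $j$ to its member $j+1$ is taken, the parameter has been contracted at least $j$ times in succession, and so is at most $\gamma_2^j\delta_{\max}$. Lemma 3.2 thus shows that, for any $M\ge\kappa_p\delta_{\max}^{p\alpha}$,

$$y_{j+1}\le MQ^jy_j^b. \tag{3.6}$$

**Theorem 3.3** *If $\delta_{\max}<\infty$ and $p\beta\ge1$, the squared gradient norms at the distinct iterates have sum at most $C$. In particular, $N(\epsilon)\le C\epsilon^{-2}$.*

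**Proof.** By (3.1) and (3.6), $y_j\le(M\kappa_\chi^{b-1})^jQ^{j(j-1)/2}y_0$. Hence $\sum_jy_j^2\le Cy_0^2$ on every chain, and it remains to bound $\sum_{k\in\mathcal S}\chi_{k+1}^2$.

If $p=1$, then $\beta=1$ and $\chi_{k+1}\le\kappa_1\delta_{\max}^\alpha\chi_k$. If $p=2$, we use (3.4) with $\Delta_k^4\le\delta_{\max}^{4\alpha}\kappa_\chi^{4\beta-2}\chi_k^2$. In both cases (3.3) gives the required bound. $\square$

When $b<1$, the recurrence (3.6) lets a small gradient grow very quickly before the factor $Q^j$ takes over. The next lemma solves the corresponding equality. It supplies both our upper and our lower bounds.

**Lemma 3.4** *Let $0<b<1$ and $M>0$. Define*

$$\omega=Q^{1/(1-b)},\qquad K=(M/\omega)^{1/(1-b)},\qquad\tau=\frac{\log(1/\omega)}{1-b},$$

*and, for $T>0$ and $j\ge0$,*

$$Y_j=Y_j(T)=K\omega^j\exp(-Tb^j).$$

*The following statements hold with constants independent of $T$.*

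1. *$Y_{j+1}=MQ^jY_j^b$ and $Y_{j+1}\ge\omega Y_j$.*
2. *$\sum_{j\ge0}Y_j\le CT^{-1/\theta}$.*
3. *If $T\ge\tau$ and $J=J(T)=\lfloor\log(T/\tau)/\log(1/b)\rfloor$, then $Y_0\le Y_1\le\dots\le Y_{J+1}$ and $Y_J\ge cT^{-1/\theta}$.*

**Proof.** The recurrence follows from $M=\omega K^{1-b}$ and $Q=\omega^{1-b}$. We also have

$$Y_{j+1}/Y_j=\omega\exp\big((1-b)Tb^j\big), \tag{3.7}$$

which completes the first statement.

Definition (2.3) means that $\omega^\theta=b$. Therefore

$$Y_j=KT^{-1/\theta}h(Tb^j),\quad\text{where}\quad h(t)=t^{1/\theta}e^{-t}. \tag{3.8}$$

Each interval $[b^i,b^{i-1})$ with $i\in\mathbb Z$ contains at most one of the numbers $Tb^j$, and $h\le b^{(i-1)/\theta}\exp(-b^i)$ on that interval. These bounds have a finite sum over $i\in\mathbb Z$, which proves the second statement.

For $j\le J$ we have $Tb^j\ge\tau$, so that the ratio (3.7) is at least one. Since $Tb^J\in[\tau,\tau/b)$, (3.8) gives $Y_J\ge K\tau^{1/\theta}e^{-\tau/b}T^{-1/\theta}$. $\square$

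**Theorem 3.5** *If $\delta_{\max}<\infty$ and $0<p\beta<1$, then (2.4) holds.*

**Proof.** Take $M$ in (3.6) so large that $K\ge e\kappa_\chi$, and associate with each maximal chain the number $T=\log(K/y_0)\ge1$. Induction gives $y_j\le Y_j(T)$, and so

$$\sum_jy_j\le C_1T^{-1/\theta}\le C_1 \tag{3.9}$$

for a constant $C_1$. By Lemma 3.2, $\chi_{k+1}^{2/\beta}\le(\kappa_1\delta_{\max}^\alpha)^{2/\beta}\chi_k^2$. Because of (3.3), the sum of $y_0^{2/\beta}=K^{2/\beta}e^{-2T/\beta}$ over all maximal chains is then bounded. There is thus a constant $C_2$ such that, for every $t$,

$$\text{at most } C_2e^{2t/\beta}\text{ maximal chains have }T\le t. \tag{3.10}$$

By (3.9), a chain with some $y_j>\epsilon$ has $T\le(C_1/\epsilon)^\theta$, and it has at most $C_1/\epsilon$ such members. Hence

$$N(\epsilon)\le\frac{C_1C_2}{\epsilon}\exp\left(\frac2\beta\Big(\frac{C_1}{\epsilon}\Big)^\theta\right),$$

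which gives the first part of (2.4).

For the second part, (3.1) allows us to assume that $m$ is large. Set

$$t=\frac\beta4\log m>1\quad\text{and}\quad\bar\jmath=\frac{\log t}{2\log(1/b)},$$

and divide the first $m$ distinct iterates into three groups.

- Those in chains with $T\le t$ contribute at most $C_1C_2\sqrt m$ to $mG(m)$, by (3.9) and (3.10).
- In the other chains, each member with $j\le\bar\jmath$ has $Tb^j\ge\sqrt t$, and so contributes at most $Ke^{-\sqrt t}$.
- The remaining iterates lie in at most $m/\bar\jmath$ chains, each of which contributes at most $C_1t^{-1/\theta}$.

Thus

$$G(m)\le\frac{C_1C_2}{\sqrt m}+Ke^{-\sqrt t}+\frac{C_1}{t^{1/\theta}\,\bar\jmath},$$

and the last term dominates for large $m$. $\square$

Convergence itself does not require $\delta_k$ ever to increase. We prove it in this generality, so that it covers Toint's original update whenever the parameters stay bounded.

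**Theorem 3.6** *Suppose that A.1–A.3 hold, $\beta>0$ and $\delta_{\max}<\infty$. Then $\chi_k\to0$, even if $\gamma_3=1$ is allowed in Algorithm 2.1.*

**Proof.** The first assertion of Lemma 3.1 does not involve $\gamma_3$. It shows that marginal iterations satisfy $\chi_{k+1}\le(L+1/\kappa_v)\Delta_k$, so (3.6) still holds with $p=1$ and a suitable $M$. Hence there is a function $W$, with $y\le W(y)$ and $W(y)\to0$ as $y\to0$, such that all gradient norms on a chain with $y_0\le y$ are at most $W(y)$. Indeed, for small $y$ we may take $W(y)=Cy$ if $\beta=1$, and $W(y)=C[\log(K/y)]^{-1/\theta}$ otherwise.

Fix a small $\epsilon>0$ and let $\delta_\epsilon=\gamma_1(\kappa_v\epsilon^{1-\beta})^{1/\alpha}$. A successful iteration with $\chi_k>\epsilon$ reduces $f$ by at least $\eta_1\kappa_{\rm C}\epsilon\min[\epsilon/\kappa_{\rm H},\Delta_k]$. The radii of these iterations are therefore summable. Choose $k_\epsilon$ such that their sum over $k\ge k_\epsilon$ is less than $\min[\epsilon/L,\delta_\epsilon^\alpha\epsilon^\beta]$.

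Let $\mathcal I$ be a maximal interval of indices $k\ge k_\epsilon$ on which $\chi_k>\epsilon$. If $k\in\mathcal I$ is not very successful, then $\Delta_k>\kappa_v\chi_k$, which implies $\delta_{k+1}\ge\delta_\epsilon$. Very successful iterations do not reduce the parameter. Thus, once an iteration of $\mathcal I$ has failed to be very successful, all later iterations of $\mathcal I$ have radius at least $\delta_\epsilon^\alpha\epsilon^\beta$. By the choice of $k_\epsilon$, none of them is successful.

It follows that $\mathcal I$ consists of successful iterations followed by iterations with $\rho_k<\eta_1$, and that $\delta_k$ is bounded away from zero on $\mathcal I$. The first part is finite because its radii are summable. The second is finite because it contracts $\delta_k$ geometrically.

Every such interval, except possibly the first, is preceded by an index with $\chi_k\le\epsilon$. It therefore starts with a gradient norm of at most $\epsilon+L\delta_{\max}^\alpha\epsilon^\beta$. Its successful iterations add at most $\epsilon$ to this norm, and its remaining iterates form a chain. Hence

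$$\limsup_{k\to\infty}\chi_k\le W(2\epsilon+L\delta_{\max}^\alpha\epsilon^\beta),$$

and we let $\epsilon$ tend to zero. $\square$

## 4 Examples of slow convergence and of failure

Our examples alternate between two phases. In the first, the gradient is tiny, and very successful iterations restore $\delta_k$ while hardly reducing the objective. In the second, accepted steps increase the gradient. The use of accepted steps with negligible decrease comes from Yuan (1998). The technique of prescribing the iterates and then interpolating follows Cartis, Gould and Toint (2010).

**Lemma 4.1** *Let $\chi_k>0$ and $\rho_k$ be prescribed for all $k\ge0$. Let $\delta_k$ be obtained from the $\rho_k$ by the update in use, and let $\Delta_k=\delta_k^\alpha\chi_k^\beta$. Suppose that every index is either "flat", meaning that $\rho_k=1$ and $\chi_{k+1}=\chi_k$, or marginal with*

$$\rho_k=2^{-k-1}\eta_1\quad\text{and}\quad\max[\chi_k,\chi_{k+1}]\le\Delta_k^p. \tag{4.1}$$

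*Suppose also that*

$$\sup_k\Delta_k<\infty,\qquad\sum_k\Delta_k=\infty,\qquad\sum_{k\ {\rm flat}}\chi_k\Delta_k<\infty. \tag{4.2}$$

*Then there is an $f\in C^\infty(\mathbb R)$, bounded below and with $f''$ and $f^{(p+1)}$ bounded, on which the algorithm generates the prescribed sequences. Here $x_0=0$, $H_k=f''(x_k)$, and $s_k$ is the unique minimizer of the model in the trust region.*

**Proof.** Define

$$x_k=\sum_{i<k}\Delta_i,\qquad f_k=\sum_{i\ge k}\rho_i\chi_i\Delta_i,\qquad A_k(x)=f_k-\chi_k(x-x_k).$$

By (4.1) and (4.2), $f_k$ is finite and $x_k\to\infty$. Let $\sigma:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,\frac13]$ and to one on $[\frac23,\infty)$. With $E_k=A_{k+1}-A_k$, set $f=A_0$ on $(-\infty,0]$ and

$$f(x)=A_k(x)+\sigma\Big(\frac{x-x_k}{\Delta_k}\Big)E_k(x)\quad\text{on }[x_k,x_{k+1}].$$

This function coincides with $A_k$ near $x_k$, and so it is smooth.

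For a flat index, $E_k=0$. For a marginal one,

$$E_k(x_k)=(\chi_{k+1}-\rho_k\chi_k)\Delta_k,\qquad E_k(x_{k+1})=(1-\rho_k)\chi_k\Delta_k,\qquad E_k'=\chi_k-\chi_{k+1}.$$

Hence $|E_k|\le\Delta_k^{p+1}$ and $|E_k'|\le\Delta_k^p$ on $[x_k,x_{k+1}]$. On this interval we obtain $f\ge f_{k+1}-\Delta_k^{p+1}$ and

$$|f^{(i)}|\le\big(\|\sigma^{(i)}\|_\infty+i\|\sigma^{(i-1)}\|_\infty\big)\Delta_k^{p+1-i}\qquad(2\le i\le p+1).$$

Since the radii are bounded and $f_k>0$, the stated properties of $f$ follow.

Finally, the model at $x_k$ is affine with slope $-\chi_k$. Its minimizer is $s_k=\Delta_k$, the resulting ratio is $\rho_k>0$, and the next iterate is $x_{k+1}$. $\square$

These executions satisfy A.1–A.3, and also A.4 when $p=2$. All their steps are accepted.

**Theorem 4.2** *If $\delta_{\max}<\infty$ and $0<p\beta<1$, there is a function as in Lemma 4.1 on which the algorithm with the update (2.2) satisfies (2.5).*

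**Proof.** Apply Lemma 3.4 with $M=\delta_{\max}^{p\alpha}$. For $i\ge1$, let

$$T_i=\tau+2\log i,\qquad a_i=Y_0(T_i)=Ke^{-\tau}i^{-2},\qquad J_i=J(T_i).$$

We arrange the iterations in cycles. Cycle $i$ begins with flat iterations at $\chi_k=a_i$, which continue as long as $\delta_k<\delta_{\max}$. It then performs $J_i+1$ marginal iterations, at which $\chi_k$ takes the values $Y_0(T_i),\dots,Y_{J_i}(T_i)$. The last of them leads to the value $a_{i+1}$.

At marginal iteration number $j\in\{0,\dots,J_i\}$ of the cycle, the parameter is $\gamma_2^j\delta_{\max}$, and so

$$\Delta_k^p=MQ^jY_j(T_i)^b=Y_{j+1}(T_i).$$

Condition (4.1) then follows from the third statement of Lemma 3.4 and from $a_{i+1}\le a_i$. The same statement shows that cycle $i$ contains an iterate with

$$\chi_k\ge c\,(\tau+2\log i)^{-1/\theta}. \tag{4.3}$$

The flat phase of cycle $i+1$ has at most $\lceil(J_i+1)\log(1/\gamma_2)/\log\gamma_3\rceil$ iterations. Cycle $i$ therefore has length $O(\log\log(i+2))$.

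We next check (4.2). The radii are bounded because $\chi_k\le K$. Their sum diverges by (4.1) and (4.3). Each flat iteration of cycle $i$ has $\chi_k\Delta_k=O(i^{-2})$, so the last series converges. Lemma 4.1 thus applies.

By (4.3), $N(\epsilon)$ is at least the number of indices $i$ with $\tau+2\log i<(c/\epsilon)^\theta$, which gives the first part of (2.5). For large $m$, the first $m$ iterations contain at least $cm/\log\log m$ complete cycles, all with $i\le m$. Summing (4.3) over them gives the second part. $\square$

The next result shows that neither $\beta>0$ nor $\delta_{\max}<\infty$ can be dropped from Theorem 3.6. It completes the proof of Theorem 2.1. The case $\beta=0$ is Yuan's phenomenon, which we include for the update (2.2).

**Theorem 4.3** *If $\beta=0$ or $\delta_{\max}=\infty$, there is a function as in Lemma 4.1, with $p=2$, on which the algorithm with the update (2.2) satisfies $\limsup_k\chi_k>0$.*

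**Proof.** Let first $\beta=0$, and put $\epsilon_0=(\gamma_2\delta_0)^{2\alpha}$. Cycle $i\ge1$ performs flat iterations at $\chi_k=2^{-i}\epsilon_0$ as long as $\delta_k<\delta_0$. It then performs two marginal iterations, with gradient norms $2^{-i}\epsilon_0$ and $\epsilon_0$. Both have $\Delta_k^2\ge\epsilon_0$, which gives (4.1). The parameter stays in $[\gamma_2^2\delta_0,\gamma_3\delta_0]$ and the cycles have bounded length, which gives (4.2).

Let now $\beta>0$ and $\delta_{\max}=\infty$, and put $\nu=\gamma_2^{\alpha/\beta}$. Cycle $i\ge1$ performs flat iterations at $\chi_k=\nu^i$ as long as $\Delta_k<1$. It then performs $i+1$ marginal iterations, with gradient norms $\nu^i,\nu^{i-1},\dots,1$. Since $\gamma_2^\alpha\nu^{-\beta}=1$, these share the same radius, which is at least one. This gives (4.1) and $\sum_k\Delta_k=\infty$.

The radius decreases on passing to the next cycle, so $\Delta_k\le\max[\Delta_0,\gamma_3^\alpha]$ throughout. The radii of a flat phase are below one and grow geometrically with ratio $\gamma_3^\alpha$. Cycle $i$ therefore contributes at most $\nu^i/(1-\gamma_3^{-\alpha})$ to the last series of (4.2).

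In both cases Lemma 4.1 applies, and every cycle contains an iterate with the same positive gradient norm. $\square$

In these examples the radii are bounded and every step reaches the boundary. Thus boundedness of $\Delta_k$ is no substitute for a cap on $\delta_k$, and it does not help to enlarge $\delta_k$ only after long steps.

Since $\theta$ tends to zero with $\gamma_2$, one might hope to recover a polynomial bound by contracting the parameter faster than geometrically. This is not possible.

**Theorem 4.4** *Let $\delta_{\max}<\infty$ and $0<p\beta<1$. Replace the first case of (2.2) by $\delta_{k+1}=\Gamma(\delta_k)$, where $\Gamma$ is any function such that $0<\Gamma(\delta)<\delta$. Then there is a function as in Lemma 4.1 for which $\log N(\epsilon)/\log(1/\epsilon)\to\infty$ as $\epsilon\to0$.*

**Proof.** Let $M_j=[\Gamma^j(\delta_{\max})]^{p\alpha}$, where $\Gamma^j$ is the $j$-th iterate of $\Gamma$, and let $a_i=M_0^{1/(1-b)}i^{-2}$. We use the cycles of Theorem 4.2, with the gradient norms $y_0=a_i$ and $y_{j+1}=M_jy_j^b$, and with integers $J_i$ to be chosen. Induction shows that $y_j\le a_1$ and that $y_j=c_ji^{-2b^j}$, where $c_j>0$ is independent of $i$. Also $y_0\le y_1$, so the choice $J_i=0$ always satisfies (4.1).

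Let $n_J$ be the number of flat iterations needed to bring $\Gamma^{J+1}(\delta_{\max})$ back to $\delta_{\max}$. For each fixed $J$, all large $i$ satisfy

$$y_0\le\dots\le y_{J+1},\qquad y_J\ge i^{-3b^J},\qquad n_J\le\sqrt i.$$

We may therefore take $J_i=0$ for finitely many $i$, and then let $J_i$ tend to infinity so slowly that these inequalities hold with $J=J_i$. Conditions (4.1) and (4.2) follow as in Theorem 4.2.

For every $\kappa>0$, each sufficiently late cycle $i$ contains a gradient norm larger than $i^{-\kappa}$. Hence $N(\epsilon)\ge\epsilon^{-1/\kappa}-O(1)$, and $\kappa$ is arbitrary. $\square$

The functions built so far depend on the parameters of the algorithm, and their iterates escape to infinity. For $p=1$, neither feature is needed if we use the freedom that A.2 leaves in the choice of $H_k$.

**Theorem 4.5** *Let $\delta_{\max}<\infty$ and $0<\beta<1$, and let $\theta$ be given by (2.3) with $p=1$. Consider the coercive polynomial*

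$$f(u,v,z)=uv+\tfrac12(u^2+v^2)^2+\tfrac14z^4. \tag{4.4}$$

*There are a starting point and a bounded sequence of positive definite matrices $H_k$ with the following properties. Under the update (2.2), every step $s_k=-H_k^{-1}g_k$ lies in the trust region and is accepted, the iterates remain in the unit ball, and $N(\epsilon)\ge\exp(c\,\epsilon^{-\theta})$ for all small $\epsilon$.*

These steps minimize the model globally, so A.3 holds. Multiplying $f$ by a smooth cutoff equal to one near the unit ball enforces A.1 without affecting the iterates.

**Proof.** We move $w=(u,v)$ along the zero set of $P(w)=uv+\frac12(u^2+v^2)^2$, while $z$ decreases slowly.

*The zero set.* In polar coordinates $(t,\varphi)$, we have $P=\frac12t^2(\sin2\varphi+t^2)$. Where $P=0$, the radial and angular components of $\nabla P$ are $t^3$ and $\pm t\sqrt{1-t^4}$. At such points,

$$\|\nabla P(w)\|=\|w\|\quad\text{and}\quad\langle\nabla P(w),w\rangle\ge0. \tag{4.5}$$

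For $0<t\le\frac12$, the zero set contains four points of norm $t$. Their angles are $-\zeta$, $\frac\pi2+\zeta$, $\pi-\zeta$ and $\frac{3\pi}2+\zeta$, where $\zeta=\frac12\arcsin t^2\le\frac\pi{12}$. Every direction is within an angle $\frac\pi3$ of one of them.

*The iterates.* Given numbers $t_k\in[0,\frac12]$ with $t_0=0$, we can thus choose points $w_k$ successively so that

$$P(w_k)=0,\qquad\|w_k\|=t_k,\qquad-\langle\nabla P(w_k),w_{k+1}\rangle\ge\tfrac12t_kt_{k+1}.$$

Let $0<z_0\le\frac25$, $a_k=z_k^3$, $z_{k+1}=z_k-a_k$, $x_k=(w_k,z_k)$ and $s_k=x_{k+1}-x_k$. Since

$$z_{k+1}^{-2}-z_k^{-2}=\frac{2-z_k^2}{(1-z_k^2)^2}\in[2,3],$$

the sequence $a_k$ decreases and is of exact order $(k+1)^{-3/2}$. The points $x_k$ lie in the unit ball. The values $f(x_k)=\frac14z_k^4$ decrease strictly, so every step is accepted. Moreover, (4.5) gives

$$\chi_k^2=t_k^2+a_k^2,\qquad-\langle g_k,s_k\rangle\ge\tfrac12t_kt_{k+1}+a_k^2,\qquad\|s_k\|\le t_k+t_{k+1}+a_k. \tag{4.6}$$

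Define

$$H_k=\frac{g_kg_k^T}{-\langle g_k,s_k\rangle}+I-\frac{s_ks_k^T}{\|s_k\|^2}. \tag{4.7}$$

This matrix is positive definite, and $H_ks_k=-g_k$.

*Choice of the $t_k$.* Apply Lemma 3.4 with $p=1$, and with $M$ so small that

$$M\le\tfrac13\omega Q\,\delta_{\max}^\alpha\quad\text{and}\quad K\le\tfrac12. \tag{4.8}$$

Take $z_0$ so small that $a_0\le Ke^{-\tau}$ and $a_0^{1-\beta}\le\delta_0^\alpha$. We alternate between rests and excursions, starting with a rest.

A *rest* continues as long as $\delta_k<\delta_{\max}$, and uses $t_k=t_{k+1}=0$. Then $D_k=\frac12a_k^2$, while the actual decrease is at least

$$z_{k+1}^3a_k=(1-z_k^2)^3a_k^2\ge\tfrac12a_k^2.$$

These iterations are very successful. Their steps lie in the trust region provided that

$$a_k^{1-\beta}\le\delta_k^\alpha. \tag{4.9}$$

This holds for $k=0$, and it persists during a rest because $a_k$ decreases and $\delta_k$ increases.

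An *excursion* starts at an index $\ell$ with $t_\ell=0$ and $\delta_\ell=\delta_{\max}$. Let $T=\log(K/a_\ell)\ge\tau$ and $Y_j=Y_j(T)$, so that $Y_0=a_\ell$. Let $j_*$ be the first $j\ge1$ with $Y_j<a_{\ell+j}$. It exists because $Y_j\le K\omega^j$. We set

$$t_{\ell+j}=Y_j\quad(1\le j<j_*),\qquad t_{\ell+j_*}=0,$$

and begin the next rest at $\ell+j_*$.

*Feasibility.* Let $k=\ell+j$ with $0\le j<j_*$. Then $\max[t_k,a_k]=Y_j$ and $t_{k+1}\le Y_{j+1}$. Whatever the ratios are, (2.2) gives $\delta_k\ge\gamma_2^j\delta_{\max}$. By (4.6), (4.8) and Lemma 3.4,

$$\|s_k\|\le2Y_j+Y_{j+1}\le\frac3\omega Y_{j+1}=\frac{3M}\omega Q^jY_j^\beta\le\delta_k^\alpha\chi_k^\beta=\Delta_k.$$

At $k=\ell+j_*$, we have $a_k\le Y_{j_*-1}\le K\omega^{j_*-1}$. Hence

$$a_k^{1-\beta}\le\frac M\omega Q^{j_*-1}\le Q^{j_*}\delta_{\max}^\alpha\le\delta_k^\alpha,$$

which is (4.9) for the next rest.

*Boundedness of $H_k$.* Except on the last step of an excursion, $t_{k+1}\ge\omega t_k$. On that step, $t_k\le Y_{j_*}/\omega<a_k/\omega$. In both cases, (4.6) gives $-\langle g_k,s_k\rangle\ge\frac12\omega^2\chi_k^2$. It follows from (4.7) that $\|H_k\|\le1+2/\omega^2$.

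*Counting.* The inequality $K\omega^{j_*-1}\ge a_{\ell+j_*-1}\ge c(\ell+j_*)^{-3/2}$ shows that $j_*=O(\log(\ell+2))$. The following rest has length $O(j_*)$. For large $m$, at least $\sqrt m$ excursions therefore start before iteration $m$.

In each of them $T=O(\log m)$. The third statement of Lemma 3.4 gives $Y_j\ge Y_0\ge a_{\ell+j}$ for $j\le J=J(T)$. Thus $J<j_*$ and

$$\chi_{\ell+J}\ge Y_J\ge c_1(\log m)^{-1/\theta}$$

for a constant $c_1>0$. Choosing $m=\lfloor\exp((c_1/(2\epsilon))^\theta)\rfloor$, we obtain $N(\epsilon)\ge\sqrt m$, as required. $\square$

## 5 Discussion

Under A.1–A.3, any positive power of the gradient norm in the radius rules out Yuan's failure, provided $\delta_k$ is capped. This gives nonlinear stepsize control a global convergence property that the classical radius lacks. For $0<\beta<1$, however, no polynomial bound on $N(\epsilon)$ accompanies that property under these assumptions, even on a coercive quartic.

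Toint's hybrid $\alpha=\beta=\frac12$ illustrates both sides. With a cap and $\gamma_2=\frac12$, its worst case under A.1–A.3 is $N(\epsilon)=\exp(\Theta(1/\epsilon))$. Under A.4 it satisfies $N(\epsilon)=O(\epsilon^{-2})$, and $\beta=\frac12$ is the smallest exponent for which any polynomial bound holds.

Our lower bounds concern the whole sequence, and not the first iterate that would pass a stopping test. Indeed, suppose that (2.2) is used and that $\chi_0,\dots,\chi_k>\epsilon$. By (3.3), the number $i$ of successful iterations before $k$ is $O(\epsilon^{-2})$. Lemma 3.1 gives $\kappa_r\epsilon^{1-\beta}\le(\delta_0\gamma_3^i\gamma_2^{k-i})^\alpha$, and hence the familiar bound $k=O(\epsilon^{-2})$. What simple decrease weakens is the guarantee for the current iterate when the computation is interrupted. At an iterate drawn uniformly from the first $m$, the expected gradient norm is $O(m^{-1/2})$ with a positive acceptance threshold. By (2.5), it may decay only logarithmically without one.

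Some questions remain. We do not claim that the bound of Theorem 3.3 is sharp for every $\beta$. We have imposed $\|s_k\|\le\Delta_k$ at all iterations, so the analysis does not cover cubic regularization, whose step satisfies a bound of this form only when $\delta_k$ is small relative to $\chi_k$. Finally, the matrices (4.7) were chosen to produce slow convergence. We do not know whether the exponential lower bound can occur on a polynomial with exact Hessians and exact steps.
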